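\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hypertexnames=false]{hyperref}

\theoremstyle{plain}
\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{abstract}
We study the convex recovery of a positive measure with $k$ atoms on the sphere $S^{n-1}$ from its moments against $m$ independent Kostlan--Shub--Smale polynomials of even degree $d$. We prove that one sample of size $m\gtrsim k(2^n+n\log(kd))$, or of size $m\gtrsim k^2n\log(kd)$, works simultaneously for all such measures and for all grids, including the whole sphere. The atoms need not be separated or close to the grid. In the norm defined by the covariance of the polynomials, the output is within a constant factor of the best approximation supported on the grid. Lower bounds show that the order $k(2^n+n\log d)$ is exact, up to absolute constants, when $k\geq n^{2n}$ and $d\geq(4k)^4$, and that $k^2n$ is the exact order in a high-dimensional range.
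\end{abstract}

\title{Compressive sensing on spheres without separation.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

Let $S=S^{n-1}\subseteq\RR^n$ with $n\geq2$, and let $\mu=\sum_{i=1}^kg_i\delta_{x_i}$ be a probability measure on $S$. We consider the truncated moment problem of reconstructing $\mu$ from the integrals of a few random polynomials. A Kostlan--Shub--Smale (KSS) polynomial of degree $d$ is $f=\sum_{|\alpha|\leq d}A_\alpha x^\alpha$, where the $A_\alpha$ are independent centered Gaussians of variance $2^{-d}d!/(\alpha!\,(d-|\alpha|)!)$. For independent copies $f_1,\dots,f_m$ and a signed measure $\sigma$ put
\[
\Phi\sigma:=\frac1{\sqrt m}\Big(\int f_i\,d\sigma\Big)_{i\leq m},\qquad
\|\sigma\|_d^2:=\iint\Big(\frac{1+\langle x,y\rangle}2\Big)^d d\sigma(x)\,d\sigma(y).
\]
Then $\|\sigma\|_d^2=\EE\|\Phi\sigma\|^2$, and $\|\sigma\|_d=0$ exactly when all moments of $\sigma$ of degree at most $d$ vanish.

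Garc\'ia, Hern\'andez, Junca and Velasco~\cite{GHJV} introduced these measurements and proposed $\ell_1$ minimization over a code $C\subseteq S$ with $N$ points. Their main result \cite[Theorem C]{GHJV} concerns a fixed code and a fixed $\mu$ whose atoms lie within an angle $\theta$ of $C$. If $m\gtrsim k\log(eN/k)$ and $d$ is sufficiently large, it bounds the error in the coefficients by a multiple of
\begin{equation}\label{eq:old}
\|g\|_2\sqrt{2k\big(1-\cos^{2d}(\theta/2)\big)}.
\end{equation}
The degree must make the values at distinct points of $C$ nearly uncorrelated, whereas \eqref{eq:old} is small only if $d\theta^2$ is small. The bound is therefore informative only when the atoms are much closer to $C$ than the points of $C$ are to each other. Refining the code also calls for a higher degree and for new measurements.

We remove these restrictions, and we determine the necessary number of measurements in several ranges of the parameters. Put
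\[
M(n,k,d):=\min\big\{\,k2^n+kn\log(kd),\ \ k^2n+kn\min(k,n)\log(kd)\,\big\}.
\]
Our first result, proved in Section~\ref{Sec:Random}, is a restricted isometry property in which no code appears.

\begin{theorem*}[{\bf A}] There are absolute constants $c_1,c_2>0$ with the following property. Let $d\geq2$ be even, $0<\delta\leq\frac12$ and $m\geq c_1\delta^{-2}M(n,k,d)$. With probability at least $1-2e^{-c_2\delta^2m}$ the inequalities
\begin{equation}\label{eq:rip}
(1-\delta)\|\sigma\|_d\leq\|\Phi\sigma\|\leq(1+\delta)\|\sigma\|_d
\end{equation}
hold simultaneously for
\begin{enumerate}
\item all signed measures $\sigma$ with at most $k$ atoms, and
\item all $\sigma=\nu-\mu$, where $\mu$ is a positive measure with at most $k$ atoms and $\nu$ is any signed measure with $\|\nu\|_{\TV}\leq\|\mu\|_{\TV}$.
\end{enumerate}
\end{theorem*}

For a nonempty closed set $C\subseteq S$ let $\mathcal P(C)$ denote the probability measures on $C$. Given data $b\in\RR^m$ we consider two convex programs:
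\begin{align}
&\min\|\nu\|_{\TV}\ \text{ subject to $\supp\nu\subseteq C$ and $\|\Phi\nu-b\|\leq\tau$},\tag{P1}\\
&\min\|\Phi\nu-b\|\ \text{ subject to $\nu\in\mathcal P(C)$}.\tag{P2}
\end{align}
For finite $C$ the first is the program of \cite{GHJV}. The second has no parameter to tune. We compare their errors with that of the best approximation,
\[
\rho=\rho(\mu,C):=\min_{\nu\in\mathcal P(C)}\|\nu-\mu\|_d .
\]
The following recovery theorem is proved in Section~\ref{Sec:Recovery}. In it $W_1$ and $W_2$ are the Wasserstein distances on $S$.

\begin{theorem*}[{\bf B}] On the event of Theorem A the following statements hold for every probability measure $\mu$ with at most $k$ atoms, every nonempty closed $C\subseteq S$, and every $b$ with $\|b-\Phi\mu\|\leq\eta$.
\begin{enumerate}
\item If $\tau\geq(1+\delta)\rho+\eta$, every minimizer of {\rm(P1)} satisfies $\|\mu^*-\mu\|_d\leq\frac{\tau+\eta}{1-\delta}$.
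\item Every minimizer of {\rm(P2)} satisfies $\|\mu^*-\mu\|_d\leq\frac{(1+\delta)\rho+2\eta}{1-\delta}$.
\item If $d\geq k$, $\supp\mu\subseteq C$ and $\tau=\eta=0$, then $\mu$ is the unique minimizer of both programs.
\item If $d\geq2k$, every minimizer of {\rm(P2)} satisfies
\[
W_1(\mu^*,\mu)\lesssim k^{7/2}(\rho+\eta)^{1/(2k)},\qquad W_2(\mu^*,\mu)\leq A\,(\rho+\eta)^{1/2},
\]
where $A$ depends only on $k$ and $\supp\mu$.
\end{enumerate}
\end{theorem*}

The number $\rho$ never exceeds \eqref{eq:old}, and $\rho\leq d\vartheta^2/2$ if $C$ has covering radius $\vartheta$. Thus a single vector of exact moments gives $W_2(\mu^*,\mu)=O(\vartheta)$ along any sequence of codes, for every $\mu$. This is the order of the error made by rounding the atoms to the code. The consistency theorem of \cite{GHJV} lets $m$ and $d$ grow and assumes that $\mu$ is ``easily approximable'' by the codes.

In Section~\ref{Sec:Lower} we turn to lower bounds. Call $\Phi$ \emph{$k$-identifying} if $\Phi\nu=\Phi\mu$ implies $\nu=\mu$ whenever $\mu,\nu\in\mathcal P(S)$ and $\mu$ has at most $k$ atoms. This is necessary for Theorem B(3) with $C=S$. Let $m^*=m^*(n,k,d)$ be the least $m$ for which it holds with probability at least $\frac12$.

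\begin{theorem*}[{\bf C}] The following lower bounds hold.
\begin{enumerate}
\item If $d\geq(4k)^4$ then $m^*\gtrsim kn\log d$.
\item If $r\geq0$ is an integer, $k\geq\binom{n-1+r}{r}$ and $d\geq2r+1$, then $m^*\geq\binom{n+2r}{2r+1}$.
\end{enumerate}
Consequently, for even $d$,
\[
\begin{array}{ll}
m^*\asymp k\,(2^n+n\log d)&\text{if $k\geq n^{2n}$ and $d\geq(4k)^4$,}\\[3pt]
m^*\asymp_r k^2n&\text{if $k=\binom{n-1+r}{r}$, $r\geq2$ and $2k\leq d\leq e^n$.}
\end{array}
\]
\end{theorem*}

Theorems A and C(1) also give the exact order $kn\log d$, for even $d\geq(4k)^4$, whenever either $n$ or $k$ is fixed. The bounds do not match everywhere: a gap remains, for instance, when $\log k$ is proportional to $n$. The upper bounds are proved for even degrees only, and we make no claim about the cost of solving the programs when $C$ is infinite.

Several lines of work are close to ours. Poon, Keriven and Peyr\'e~\cite{PKP} recover a fixed measure off the grid from a number of random features nearly linear in $k$. Gribonval, Blanchard, Keriven and Traonmilin~\cite{GBKT} obtain uniform guarantees for a nonconvex decoder from about $k^2n$ features (see also~\cite{BG}). Both require separated atoms. Positivity is known to replace separation for deterministic measurements, such as Chebyshev systems, their tensor products, or all moments up to a given degree \cite{SRR,EBT,KR,GHJV2}. In several variables these families have size superlinear in $k$. Kalai and Wigderson~\cite{KW} construct $O(k^2n)$ special functions that give uniqueness from exact data. Theorem C makes no assertion about specially designed functions.

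The closest separation-free result for random measurements that we know is due to Cai, Qu, Xu and Ye~\cite{CQXY}. They recover a fixed sum of $k$ exponentials in one variable, of length $N$, from $O(k\log^2N)$ Gaussian projections by minimizing the nuclear norm of a Hankel matrix. We follow them in viewing the moments as a matrix and estimating a Gaussian width. The main new ingredient is Lemma~\ref{Lem:decomp}, which controls the off-diagonal blocks of this matrix however the atoms collide and gives the bounds that are polynomial in $n$.

\section{Preliminaries}

{\bf Notation.} The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, unless a subscript indicates a dependence. We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm. Projections are orthogonal, and $P^\perp=I-P$. A measure ``with at most $k$ atoms'' is one supported on at most $k$ points. In Sections~\ref{Sec:Span}--\ref{Sec:Recovery} we write $d=2s$.

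\subsection{Moments as tensors}
Let $V=\RR^{n+1}$ and $\varphi(x)=(1,x)/\sqrt2$, a unit vector when $x\in S$. If $G$ is a standard Gaussian vector in $V^{\otimes d}$ then $\langle G,\varphi(x)^{\otimes d}\rangle$ is a KSS polynomial. Hence, for a matrix $\Gamma$ with $m$ independent rows distributed as $G$,
\[
\Phi\sigma=m^{-1/2}\,\Gamma T_\sigma,\qquad\|\sigma\|_d=\|T_\sigma\|,\qquad\text{where }T_\sigma:=\int\varphi(x)^{\otimes d}d\sigma(x).
\]
Let $\Pi_j$ be the projection of $V^{\otimes j}$ onto the symmetric tensors $\Sym^j$. Its partial trace over the last factor is $\frac{n+j}{j}\Pi_{j-1}$. So for $1\leq i\leq j$ and a positive semidefinite operator $A$ on $V^{\otimes i}$,
\begin{equation}\label{eq:trace}
\tr\big(\Pi_j(A\otimes I)\big)=\frac{\binom{n+j}{n}}{\binom{n+i}{n}}\tr(\Pi_iA)\leq(j/i)^n\tr(\Pi_iA).
\end{equation}

\subsection{Gaussian widths}
The width of a bounded subset $\mathcal K$ of a Euclidean space is $w(\mathcal K)=\EE\sup_{T\in\mathcal K}\langle G,T\rangle$. We use Gaussian concentration, the inequalities of Dudley and Sudakov (see~\cite{V}), and three further known results.

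\begin{theorem}\label{Thm:gauss} Let $\Gamma$ be a standard Gaussian matrix with $m$ rows, and let $\mathcal K$ lie in the ball of radius $\varrho$ about the origin.
\begin{enumerate}
\item \cite[Section 9.1]{V} For $u\geq1$, with probability at least $1-2e^{-u^2}$,
\[\sup_{T\in\mathcal K}\big|\|\Gamma T\|-\sqrt m\|T\|\big|\lesssim w(\mathcal K)+u\varrho.\]
\item \cite{Gordon} $\EE\min_{\|y\|=1}\sup_{T\in\mathcal K}\langle y,\Gamma T\rangle\geq w(\mathcal K)-\varrho\sqrt m$.
\item \cite[Section 3]{KMR} If a set $\mathcal A$ of matrices has covering numbers $N(\mathcal A,\epsilon)$ in operator norm, then
\[\EE\sup_{A\in\mathcal A}\|AG\|\lesssim\sup_{A\in\mathcal A}\|A\|_{\HS}+\int_0^\infty\sqrt{\log N(\mathcal A,\epsilon)}\,d\epsilon.\]
\end{enumerate}
\end{theorem}

We also need covering numbers for polynomial images that do not depend on the ambient dimension. The proof is the usual random separation argument from Vapnik--Chervonenkis theory.

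\begin{lemma}\label{Lem:entropy} Let $\Psi$ be a polynomial map of degree at most $D$, with $D\geq2$, from $\RR^p$ to a Euclidean space. Let $K$ be the closure of $\{t\Psi(u):t\in\RR,\ u\in\RR^p\}$ and let $K_1$ be its intersection with the unit ball. For $0<\epsilon\leq1$ the set $K_1$ is covered by $(D/\epsilon)^{O(p)}$ balls of radius $\epsilon$. In particular $w(K_1)^2\lesssim p\log D$.
\end{lemma}
\begin{proof} After increasing $p$ and $D$ by one, the image of $\Psi$ is itself a cone. Take $N\geq2$ unit vectors in the image at mutual distances at least $\epsilon$. A random hyperplane through the origin separates a given pair with probability at least $\epsilon/\pi$. So some $q=p+\lceil(2\pi/\epsilon)\log N\rceil$ hyperplanes separate all pairs and contain none of the vectors. By Warren's theorem~\cite{Warren}, $q\geq p$ polynomials of degree at most $D$ on $\RR^p$ attain at most $(4eDq/p)^p$ sign vectors in $\{\pm1\}^q$. Thus $y=N^{1/p}$ satisfies
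\[y\leq4eD\big(2+(2\pi/\epsilon)\log y\big)\lesssim(D/\epsilon)\sqrt y,\]
and $y\lesssim(D/\epsilon)^2$. Discretizing the length of a vector gives the covering bound for $K_1$, and Dudley's inequality gives the width.
\end{proof}

\section{The span of a point configuration.}\label{Sec:Span}

Fix $X=(x_1,\dots,x_k)\in S^k$, with repetitions allowed. All estimates in this section are uniform in $X$.

\begin{definition} For $j\geq0$ let $E_j\subseteq\Sym^j$ be the span of the tensors $\varphi(x_i)^{\otimes j}$, and let $P_j$ be the projection of $V^{\otimes j}$ onto $E_j$. For $x\in S$ put $e_j(x):=\|P_j^\perp\varphi(x)^{\otimes j}\|^2$.
\end{definition}

The function $e_j$ is familiar from the MUSIC method in spectral estimation. As in tensor train decompositions~\cite{Os}, the spaces are nested: $E_j\subseteq E_{j-1}\otimes V$. Hence $R_j:=P_{j-1}\otimes I-P_j$ is a projection, and
\[\|R_j\varphi(x)^{\otimes j}\|^2=e_j(x)-e_{j-1}(x)\geq0.\]
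Contracting one factor with $(\sqrt2,0,\dots,0)$ maps $E_j$ onto $E_{j-1}$, so $\dim E_{j-1}\leq\dim E_j$. By \eqref{eq:trace},
\begin{equation}\label{eq:traceR}
\tr(\Pi_jR_j)=\frac{n+j}{j}\dim E_{j-1}-\dim E_j\leq\frac{kn}{j}.
\end{equation}
Positivity enters the proof of Theorem A only through the next lemma.

\begin{lemma}\label{Lem:cert} Let $\mu\geq0$ be supported on $X$, let $\|\nu\|_{\TV}\leq\|\mu\|_{\TV}$, and put $\sigma=\nu-\mu$. Then $\int e_s\,d|\sigma|\leq\sqrt k\,\|\sigma\|_d$.
\end{lemma}
\begin{proof} View $P_s$ as an element of $V^{\otimes s}\otimes V^{\otimes s}$, of norm at most $\sqrt k$. The function $q=1-e_s=\langle P_s,\varphi^{\otimes d}\rangle$ is nonnegative and equals $1$ on $X$. Since $\sigma=\nu$ off $X$,
\[
\int e_s\,d|\sigma|=\|\nu\|_{\TV}-\int q\,d|\nu|\leq\int q\,d\mu-\int q\,d\nu=-\langle P_s,T_\sigma\rangle\leq\sqrt k\,\|\sigma\|_d.\qedhere
\]
\end{proof}

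To use this bound we must approximate $\varphi(x)^{\otimes d}$ with an error comparable to the \emph{squared} distance $e_s(x)$. The projection $P_s\otimes P_s$ leaves off-diagonal blocks of size about $\sqrt{e_s(x)}$. The following lemma corrects them by an operator of rank at most $k^2(n+1)$.

\begin{lemma}\label{Lem:decomp} For $j\geq1$ there is an operator $B_j$ on $V^{\otimes2j}$ with $\|B_j\|\leq4\sqrt j$ such that $L_j:=P_j\otimes P_j+B_j(R_j\otimes P_j)$ satisfies, everywhere on $S$,
\[
\|(I-L_j)\varphi^{\otimes2j}\|\leq e_j+4\sqrt{j\,e_j\,(e_j-e_{j-1})}.
\]
Moreover $B_j$ is a quadratic polynomial in the entries of $P_j$, with coefficients independent of $X$.
\end{lemma}
\begin{proof} On $V^{\otimes j}\otimes V^{\otimes j}$ let $F_i$ exchange the $i$-th factors of the two blocks. The $F_i$ are commuting self-adjoint involutions, and $F=F_1\cdots F_j$ exchanges the blocks. On a joint eigenspace where $F=-1$, some $F_i$ equals $-1$. Hence for $Y\in\Sym^j\otimes\Sym^j$,
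\[
\|(I-F)Y\|^2\leq\sum_{i=1}^j\|(I-F_i)Y\|^2=j\,\|(I-F_j)Y\|^2.
\]
So there is an operator $H_0$ of norm at most $\sqrt j$ such that $H:=H_0(I-F_j)$ agrees with $I-F$ on $\Sym^j\otimes\Sym^j$. The operator $H$ does not depend on $X$, has norm at most $2\sqrt j$, and annihilates the tensors fixed by $F_j$. Write $P=P_j$, $R=R_j$ and $Q=P_{j-1}\otimes I$, and set
\[B_j:=(I+F)(P^\perp\otimes P)H.\]

Let $\psi=\varphi(x)^{\otimes j}$ and $Y=P^\perp\psi\otimes P\psi\in\Sym^j\otimes\Sym^j$. Since $(P^\perp\otimes P)FY=0$, we have $B_jY=Y+FY$. Therefore
\[\psi\otimes\psi=P\psi\otimes P\psi+B_jY+P^\perp\psi\otimes P^\perp\psi.\]
From $P^\perp=Q^\perp+R$ and $P=Q-R$ we get
\[Y=Q^\perp\psi\otimes Q\psi-Q^\perp\psi\otimes R\psi+R\psi\otimes P\psi.\]
In the first term the last factor of each block is $\varphi(x)$. That term is fixed by $F_j$, so $B_j$ annihilates it. It follows that
\[(I-L_j)(\psi\otimes\psi)=P^\perp\psi\otimes P^\perp\psi-B_j(Q^\perp\psi\otimes R\psi).\]
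Finally $\|P^\perp\psi\|^2=e_j$, $\|Q^\perp\psi\|^2=e_{j-1}\leq e_j$ and $\|R\psi\|^2=e_j-e_{j-1}$.
\end{proof}

When $k\geq n$ we will control the increments $e_j-e_{j-1}$ by averaging over $j$. When $k<n$ we use an inequality in the spirit of Tur\'an's power sum method. Related tail bounds for sparse exponential sums under a Gaussian weight appear in~\cite{EMM}.

\begin{lemma}\label{Lem:turan} If a signed measure $\sigma$ has at most $k$ atoms then $\|\sigma\|_{s-1}^2\geq(1-600k/s)\|\sigma\|_s^2$. Consequently $s(e_s-e_{s-1})\leq600(k+1)\,e_s$ on $S$.
\end{lemma}
\begin{proof} The second claim follows from the first, because $e_j(x)$ is the minimum over $c\in\RR^k$ of $\|\delta_x-\sum c_i\delta_{x_i}\|_j^2$. For the first claim we may assume $s>600k$. Write $\sigma=\sum_{i=1}^kc_i\delta_{y_i}$. Both norms depend on the $y_i$ only through their Gram matrix, so we may assume $y_i\in S^{k+1}\subseteq\RR^{k+2}$.

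We first express the norms through power sums. Let $Z_\ell$ be the reproducing kernel of the spherical harmonics of degree $\ell$ on $S^{k+1}$ for the uniform probability measure, so that $N_\ell:=Z_\ell(x,x)=(2\ell+k)\frac{(\ell+k-1)!}{\ell!\,k!}$. The formulas of Funk--Hecke and Rodrigues give
\[
\Big(\frac{1+\langle x,y\rangle}2\Big)^s=\sum_{\ell=0}^s\lambda_{s,\ell}Z_\ell(x,y),\qquad
\lambda_{s,\ell}=\kappa_k\frac{s!\;\Gamma(s+\frac{k+1}2)}{(s-\ell)!\,(s+\ell+k)!},
\]
where $\kappa_k>0$ depends only on $k$ and $\Gamma(\cdot)$ is Euler's function. Put $\lambda_{s,\ell}=0$ for $\ell>s$. For $\ell\leq s$,
\begin{equation}\label{eq:lambda}
\frac{\lambda_{s-1,\ell}}{\lambda_{s,\ell}}=\frac{(s-\ell)(s+\ell+k)}{s\,(s+\frac{k-1}2)}\geq1-\frac{\ell^2}{s^2}.
\end{equation}
Let $(u,v)$ be a uniformly random orthonormal pair and $\zeta(x)=\langle u,x\rangle+\mathrm i\langle v,x\rangle$. Then $\zeta^\ell$ is harmonic, and $|\zeta(x)|^2\in[0,1]$ has the $\mathrm{Beta}(1,k/2)$ law. Let $\beta_\ell$ be its $\ell$-th moment. By rotation invariance, $\EE\,\zeta(x)^\ell\overline{\zeta(y)}^\ell=\beta_\ell Z_\ell(x,y)/N_\ell$. Hence
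\[
\|\sigma\|_s^2=\EE\sum_\ell\omega_\ell|\pi_\ell|^2,\qquad\text{where }\ \pi_\ell:=\sum_{i=1}^kc_i\zeta(y_i)^\ell,\quad\omega_\ell:=\frac{\lambda_{s,\ell}N_\ell}{\beta_\ell}.
\]
Put $a_\ell=\ell\sqrt{\omega_\ell}\,|\pi_\ell|$. By \eqref{eq:lambda} it suffices to prove that $\sum a_\ell^2\leq600ks\sum\omega_\ell|\pi_\ell|^2$ for each pair $(u,v)$.

The weights decay quickly beyond $\sqrt{ks}$. Indeed, for $1\leq\ell\leq s$,
\[
\frac{\omega_{\ell+1}}{\omega_\ell}=\frac{s-\ell}{s+\ell+k+1}\cdot\frac{2\ell+k+2}{2\ell+k}\cdot\frac{\ell+k}{\ell+1}\cdot\frac{\ell+1+k/2}{\ell+1}\leq\exp\Big(-\frac\ell s+\frac{2k}\ell\Big).
\]
Let $h=\lceil4\sqrt{s/k}\,\rceil$ and $L=2kh$, so that $8\sqrt{ks}\leq L\leq10\sqrt{ks}$. For all $\ell\geq L$ we obtain $\omega_{\ell+1}\leq e^{-L/(2s)}\omega_\ell$, and so $\omega_{\ell+h}\leq e^{-16}\omega_\ell$.

The power sums cannot compensate for this decay. Let $\sum_{j<k}b_jz^j$ be the remainder of $z^{2k}$ modulo $\prod_i(z-\zeta(y_i)^h)$. A divided difference of order $j$ of $z^{2k}$ at points of the unit disc has modulus at most $\binom{2k}j$. Newton's interpolation formula therefore gives $\sum|b_j|\leq\sum_j\binom{2k}j2^j\leq9^k$. For $\ell\geq2L$ we have $\pi_\ell=\sum_{j<k}b_j\pi_{\ell-(2k-j)h}$, and each index on the right lies between $\max(L,\ell/2)$ and $\ell-kh$. Thus
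\[a_\ell\leq2e^{-8k}\sum_{j<k}|b_j|\,a_{\ell-(2k-j)h}\qquad(\ell\geq2L).\]
Since $2(9e^{-8})^k<\frac12$, Minkowski's inequality gives $\sum_{\ell\geq2L}a_\ell^2\leq\frac14\sum_\ell a_\ell^2$. We conclude that
\[
\sum_\ell a_\ell^2\leq\frac43\sum_{\ell<2L}a_\ell^2\leq\frac{16}3L^2\sum_\ell\omega_\ell|\pi_\ell|^2\leq600ks\sum_\ell\omega_\ell|\pi_\ell|^2.\qedhere
\]
\end{proof}

\section{Restricted isometry for random polynomials.}\label{Sec:Random}

In this section $X$ varies over $S^k$. We estimate the width of
\[
\mathcal T:=\Big\{T_\sigma:\ \|\sigma\|_d\leq1\text{ and }\int e_s\,d|\sigma|\leq\sqrt k\text{ for some }X\in S^k\Big\}.
\]

\begin{definition} A family of linear maps $(A_X)_{X\in S^k}$ is \emph{algebraic} if $A_X$ is a fixed polynomial of degree at most four in the entries of the $P_j$ and of the $\varphi(x_i)^{\otimes j}$, for $j\leq s$.
\end{definition}

The projections $P_j$ are discontinuous where points collide, but Lemma~\ref{Lem:entropy} still applies. If $Y_j$ is the matrix with columns $\varphi(x_i)^{\otimes j}$, then for every $X$
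\[P_j=\lim_{t\downarrow0}Y_j(Y_j^*Y_j+tI)^{-1}Y_j^*.\]
Clearing the common denominator $\prod_{j\leq s}\det(Y_j^*Y_j+tI)$, we see that each algebraic family has the form
\begin{equation}\label{eq:rational}
A_X=\lim_{t\downarrow0}\frac{\Psi(X,t)}{q(X,t)},
\end{equation}
where $\Psi$ and the scalar $q$ are polynomials of degree $O(kd^2)$ in $kn+1$ variables.

The next lemma uses Maurey's empirical method~\cite{Pisier}.

\begin{lemma}\label{Lem:sample} Let $U_X:\RR^p\to V^{\otimes d}$ and $Z_X:V^{\otimes d}\to V^{\otimes d}$ be algebraic families, let $z_X(x)=Z_X\varphi(x)^{\otimes d}$, and let $J\geq1$ be an integer. Let $\mathcal S$ be the set of all tensors $T=U_Xu+\int z_X\,d\sigma$ with $\|T\|\leq1$ and $\int\|z_X\|\,d|\sigma|\leq\sqrt J$. Then
\[w(\mathcal S)^2\lesssim(kn+Jn+p)\log(kd).\]
\end{lemma}
\begin{proof} Let $K$ be the closure of the cone of all tensors $U_Xu+\sum_{l=1}^Jt_lz_X(y_l)$ with $X\in S^k$, $u\in\RR^p$, $t_l\in\RR$ and $y_l\in S$. Let $K_1$ be its intersection with the unit ball. By \eqref{eq:rational} and Lemma~\ref{Lem:entropy}, $w(K_1)^2$ satisfies the claimed bound.

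Take $T\in\mathcal S$ and let $a=\int\|z_X\|\,d|\sigma|$. If $a=0$ then $T\in K_1$. Otherwise draw $y_1,\dots,y_J$ independently from $a^{-1}\|z_X\|\,d|\sigma|$ and put
\[
T'=U_Xu+\frac aJ\sum_{l=1}^J\frac{d\sigma}{d|\sigma|}(y_l)\,\frac{z_X(y_l)}{\|z_X(y_l)\|}\in K.
\]
Then $\EE T'=T$ and $\EE\|T'\|^2\leq\|T\|^2+a^2/J\leq2$. For every fixed tensor $g$ it follows that $\langle g,T\rangle=\EE\langle g,T'\rangle\leq\sqrt2\,\sup_{K_1}\langle g,\cdot\rangle$. Hence $w(\mathcal S)\leq\sqrt2\,w(K_1)$.
\end{proof}

\begin{lemma}\label{Lem:criterion} Let $\Lambda_X$ be an algebraic family of operators on $V^{\otimes d}$, and let $a,h\geq1$. Suppose that for every $X$
\[\|\Lambda_X\|\leq a,\qquad\|\Lambda_X\|_{\HS}^2\leq h,\qquad\|(I-\Lambda_X)\varphi^{\otimes d}\|\leq a\,e_s\ \text{ on $S$}.\]
Then $w(\mathcal T)^2\lesssim h+a^2kn\log(kdh)$.
\end{lemma}
\begin{proof} Write $T\in\mathcal T$ as $\Lambda_XT+(I-\Lambda_X)T$, with $X$ as in the definition of $\mathcal T$. The second summand lies in $2a\,\mathcal S$, where $\mathcal S$ is the set of Lemma~\ref{Lem:sample} for $U_X=0$, $Z_X=I-\Lambda_X$ and $J=k$. For the first summand, $\langle G,\Lambda_XT\rangle\leq\|\Lambda_X^*G\|$. By \eqref{eq:rational} and Lemma~\ref{Lem:entropy}, for $\epsilon\leq1$ the family $\Lambda_X^*$ is covered by $(kdh/\epsilon)^{O(kn)}$ Hilbert--Schmidt balls of radius $\epsilon$. Its diameter in operator norm is at most $2a$. Theorem~\ref{Thm:gauss}(3) now gives $\EE\sup_X\|\Lambda_X^*G\|\lesssim\sqrt h+a\sqrt{kn\log(kdh)}$.
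\end{proof}

\begin{lemma}\label{Lem:width} $w(\mathcal T)^2\lesssim M(n,k,d)$.
\end{lemma}
\begin{proof} We prove three estimates, which together give the claim.

\smallskip
(i) \emph{$w(\mathcal T)^2\lesssim k2^n+kn\log(kd)$.} Take $\Lambda_X=(I-P_s^\perp\otimes P_s^\perp)\Pi_d$. Then $\|\Lambda_X\|\leq1$ and $\|(I-\Lambda_X)\varphi^{\otimes d}\|=e_s$. Since $I-P_s^\perp\otimes P_s^\perp\preceq P_s\otimes I+I\otimes P_s$, formula \eqref{eq:trace} gives
\[\|\Lambda_X\|_{\HS}^2\leq2\tr\big(\Pi_d(P_s\otimes I)\big)\leq2^{n+1}k.\]
Apply Lemma~\ref{Lem:criterion} with $a=1$, and note that $kn^2\lesssim k2^n$.

\smallskip
(ii) \emph{If $k\geq n$ then $w(\mathcal T)^2\lesssim k^2n+kn^2\log(kd)$.} Let $q=\lceil s/(2n)\rceil$ and
\[\Lambda_X=\frac1q\sum_{j=s-q+1}^{s}(L_j\otimes I)\,\Pi_d.\]
The increments $e_j-e_{j-1}$ sum to at most $e_s$. So Lemma~\ref{Lem:decomp} and the Cauchy--Schwarz inequality give
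\[\|(I-\Lambda_X)\varphi^{\otimes d}\|\leq\big(1+4\sqrt{s/q}\,\big)e_s\leq a\,e_s,\qquad a:=1+4\sqrt{2n}.\]
The projections $R_j\otimes I$ of $V^{\otimes d}$ are successive differences in the decreasing chain $P_j\otimes I$, so they are mutually orthogonal. Therefore
\[\|\Lambda_XT\|\leq\|T\|+\frac{4\sqrt s}{q}\sum_j\|(R_j\otimes I)\Pi_dT\|\leq a\|T\|.\]
For each $j$ in the sum, $(s/j)^n\leq(1-\frac1{2n})^{-n}\leq2$. Using \eqref{eq:trace}, the inequality $\Pi_{2j}\preceq\Pi_j\otimes\Pi_j$, and \eqref{eq:traceR}, we find
\begin{align*}
\|(P_j\otimes P_j\otimes I)\Pi_d\|_{\HS}^2&\leq2k^2,\\
\|(R_j\otimes P_j\otimes I)\Pi_d\|_{\HS}^2&\leq2k\tr(\Pi_jR_j)\leq2k^2n/j.
\end{align*}
As $\|B_j\|^2\leq16j$, we get $\|\Lambda_X\|_{\HS}^2\lesssim k^2n\leq k^3$. Apply Lemma~\ref{Lem:criterion}.

\smallskip
(iii) \emph{$w(\mathcal T)^2\lesssim k^2n\log(kd)$.} The range of $L_s$ is contained in the span of the $p=k^2(n+2)$ tensors
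\[
\varphi(x_i)^{\otimes s}\otimes\varphi(x_l)^{\otimes s},\qquad B_s\big(\varphi(x_i)^{\otimes(s-1)}\otimes v\otimes\varphi(x_l)^{\otimes s}\big),
\]
where $i,l\leq k$ and $v$ runs over a fixed basis of $V$. Let $U_X$ have these tensors as columns, and let $Z_X=I-L_s$. Lemmas~\ref{Lem:decomp} and~\ref{Lem:turan} give $\|z_X\|\lesssim\sqrt k\,e_s$. So each $T_\sigma\in\mathcal T$ equals $U_Xu+\int z_X\,d\sigma$ for some $X$ and $u$, with $\int\|z_X\|\,d|\sigma|\lesssim k$. Apply Lemma~\ref{Lem:sample} with $J=O(k^2)$.
\end{proof}

\begin{proof}[Proof of Theorem A] If $\|\sigma\|_d=0$ then $\Phi\sigma=0$. Otherwise we may rescale so that $\|\sigma\|_d=1$, and then $T_\sigma\in\mathcal T$. In case (1) this holds because $e_s$ vanishes on $X\supseteq\supp\sigma$, and in case (2) by Lemma~\ref{Lem:cert}. Now \eqref{eq:rip} follows from Lemma~\ref{Lem:width} and Theorem~\ref{Thm:gauss}(1), applied to $\mathcal T$ with $u$ a small absolute multiple of $\delta\sqrt m$.
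\end{proof}

\begin{remark}\label{Rem:fixed} Suppose that, as in \cite{GHJV}, the measure $\mu$ and a code $C$ with $N\geq k$ points are fixed in advance, and that $\supp\nu\subseteq C$. Then $X$ is fixed in estimate (i), so $\EE\|\Lambda_X^*G\|^2\leq2^{n+1}k$. In Lemma~\ref{Lem:sample} the sampled points lie in $C$, so $K$ can be replaced by a union of $\binom Nk$ subspaces of dimension at most $k$. For this $\mu$ and $C$, Theorem B therefore holds with $k2^n+k\log(eN/k)$ in place of $M(n,k,d)$. In a fixed dimension this is the sample size of \cite{GHJV}, now for every even degree. For very large $d$ the bound of \cite{GHJV} has no term $k2^n$.
\end{remark}

\section{Recovery of probability measures on arbitrary codes.}\label{Sec:Recovery}

We first bound the approximation error $\rho$, and then compare $\|\cdot\|_d$ with the Wasserstein distances. Let $\mu=\sum_{i=1}^kg_i\delta_{x_i}\in\mathcal P(S)$, and let $\mu_C$ be obtained by moving each atom to a nearest point of $C$.

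\begin{lemma}\label{Lem:rho} If every atom of $\mu$ is within an angle $\theta\leq\pi$ of $C$, then $\|\mu_C-\mu\|_d$, and hence $\rho$, is at most \eqref{eq:old}. If every point of $S$ is within an angle $\vartheta$ of $C$, then $\rho\leq d\vartheta^2/2$.
\end{lemma}
\begin{proof} Points $x,y$ at angle $t$ satisfy $\|\delta_x-\delta_y\|_d^2=2(1-\cos^{2d}(t/2))$. The first claim follows from the triangle inequality and $\|g\|_1\leq\sqrt k\|g\|_2$.

By convex duality, $\rho=\int f\,d\mu-\max_Cf$ for some $f=\langle T,\varphi^{\otimes d}\rangle$ with $\|T\|\leq1$. Along a great circle, the squared norm of the second derivative of $\varphi^{\otimes d}$ is the fourth derivative of $\cos^{2d}(t/2)$ at $0$, which is at most $3d^2/4$. So $|f''|\leq d$ along great circles. Taylor's formula at a maximum point of $f$ gives $\rho\leq\max_Sf-\max_Cf\leq d\vartheta^2/2$.
\end{proof}

We use the following moment comparison theorem of Wu and Yang \cite[Section 3]{WY}. If two probability measures on $[-1,1]$, one of them with at most $k$ atoms, have moments of orders $1,\dots,2k$ that differ by at most $\epsilon$, then their $W_1$ distance is $O(k\epsilon^{1/(2k)})$. The reduction to one dimension below follows an idea of Doss, Wu, Yang and Zhou~\cite{DWYZ}.

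\begin{lemma}\label{Lem:wass} Let $d\geq2k$, $\nu\in\mathcal P(S)$ and $\epsilon=\|\nu-\mu\|_d$. Then $W_1(\nu,\mu)\lesssim k^{7/2}\epsilon^{1/(2k)}$ and $W_2(\nu,\mu)^2\leq A\epsilon$, where $A$ depends only on $k$ and $X=\supp\mu$.
\end{lemma}
\begin{proof} Let $\sigma=\nu-\mu$. As a symmetric operator on $V^{\otimes s}$, the tensor $T_\sigma$ has trace zero and at most $k$ negative eigenvalues. Its nuclear norm is therefore at most $2\sqrt k\,\epsilon$. Every polynomial of degree at most two has the form $\langle\varphi,O\varphi\rangle$ for an operator $O$ on $V$. Pairing $T_\sigma$ with $O_1\otimes\dots\otimes O_k\otimes I$ gives
\begin{equation}\label{eq:products}
\Big|\int\prod_{i=1}^k\langle\varphi,O_i\varphi\rangle\,d\sigma\Big|\leq2\sqrt k\,\epsilon\prod_{i=1}^k\|O_i\|.
\end{equation}
For a unit vector $v$, the functions $1$, $\langle v,x\rangle$, $\langle v,x\rangle^2$ and $\|x-v\|^2$ on $S$ are all represented by operators of norm at most $4$.

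Let $\nu'$ be the image of $\nu$ under a nearest point map $S\to X$. Since $\dist(x,X)^{2k}\leq\prod_i\|x-x_i\|^2$ and this product vanishes on $X$, \eqref{eq:products} gives $W_1(\nu,\nu')\lesssim\epsilon^{1/(2k)}$. By \eqref{eq:products} and the theorem of Wu and Yang, the images of $\mu$ and $\nu$ under $x\mapsto\langle v,x\rangle$ are at $W_1$ distance $O(k\epsilon^{1/(2k)})$. The same then holds for the images of $\mu$ and $\nu'$. By a union bound, a random unit vector $v$ in the span of $X$ satisfies $|\langle v,x_i-x_l\rangle|\gtrsim k^{-5/2}\|x_i-x_l\|$ for all $i,l$ with positive probability. Both $\mu$ and $\nu'$ live on $X$, so $W_1(\mu,\nu')\lesssim k^{7/2}\epsilon^{1/(2k)}$. This proves the first bound.

For the second bound let the constants depend on $k$ and $X$. By \eqref{eq:products}, each fixed polynomial of degree at most $2k$ has integral $O(\epsilon)$ against $\sigma$. As $\dist(x,X)^2=O\big(\prod_{y\in X}\|x-y\|^2\big)$ on $S$, we get $\int\dist(x,X)^2d\nu=O(\epsilon)$, and so $W_2(\nu,\nu')^2=O(\epsilon)$. For $y\in X$ let $p_y$ be the product of $\prod_{y'\in X\setminus\{y\}}\|x-y'\|^2$ with the affine function for which $p_y(y)=1$ and $\nabla p_y(y)=0$. It differs from the indicator of the nearest point cell of $y$ by $O(\dist(x,X)^2)$. Hence $|\nu'(\{y\})-\mu(\{y\})|=O(\epsilon)$ for every $y\in X$, and $W_2(\nu',\mu)^2=O(\epsilon)$.
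\end{proof}

\begin{proof}[Proof of Theorem B] Let $\nu_0\in\mathcal P(C)$ attain $\rho$. By Theorem A,
\[\|\Phi\nu_0-b\|\leq(1+\delta)\rho+\eta.\]
In (1) the measure $\nu_0$ is thus feasible, so $\|\mu^*\|_{\TV}\leq1$. In (2) we have $\|\mu^*\|_{\TV}=1$ and $\|\Phi\mu^*-b\|\leq\|\Phi\nu_0-b\|$. In both cases Theorem A applies to $\mu^*-\mu$ and gives
\[(1-\delta)\|\mu^*-\mu\|_d\leq\|\Phi\mu^*-b\|+\eta.\]
This proves (1) and (2). Part (4) follows from (2) and Lemma~\ref{Lem:wass}.

In (3) we have $\rho=0$, so $\mu^*$ and $\mu$ have the same moments of degree at most $k$. Then $\mu^*(S)=1\geq\|\mu^*\|_{\TV}$, so $\mu^*\geq0$. Integrating $\prod_{y\in\supp\mu}(1-\langle x,y\rangle)$ shows that $\supp\mu^*\subseteq\supp\mu$. Omitting one factor at a time shows that the weights agree.
\end{proof}

\begin{remark} The condition $d\geq k$ in (3) is necessary. The uniform measures on two different regular $k$-gons in one great circle have the same moments of degree less than $k$.
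\end{remark}

\begin{remark} Theorem B contains the coefficient bound of \cite{GHJV}. Let $\eta=0$ and let $\tau$ be $1+\delta$ times \eqref{eq:old}. By (1) and Lemma~\ref{Lem:rho}, $\|\mu^*-\mu_C\|_d\leq3\tau$. If $d$ is so large that the covariance matrix of $(f(q))_{q\in C}$ has all eigenvalues at least $\frac12$, as in \cite{GHJV}, then the coefficient vectors of $\mu^*$ and $\mu_C$ differ by at most $3\sqrt2\,\tau$.
\end{remark}

\section{Lower bounds for the number of moments.}\label{Sec:Lower}

The two bounds in Theorem C come from opposite kinds of configurations. The first uses well separated atoms. The second uses atoms that collapse to a point, a device that Vassiliev~\cite{Vas} applied to neighborly embeddings. For the shape of the collapsing cluster we adapt the nodes of the Gaussian cubature formulas of Berens, Schmid and Xu~\cite{BSX}.

\begin{lemma}\label{Lem:nodes} There is a set $Y\subseteq\RR^p$ of $\binom{p+r}{r}$ points such that every nonnegative polynomial of degree at most $2r+1$ that vanishes on $Y$ is zero.
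\end{lemma}
\begin{proof} Let $\chi:\RR^p\to\RR^p$ be given by the elementary symmetric polynomials, and put $Y=\chi(\{0,\dots,r\}^p)$. Its points correspond to the multisets of size $p$ in $\{0,\dots,r\}$. If $q$ is as in the statement, then $q\circ\chi$ is nonnegative, has degree at most $2r+1$ in each variable, and vanishes on $\{0,\dots,r\}^p$. A nonnegative univariate polynomial of degree at most $2r+1$ with $r+1$ zeros is zero. Applying this to one variable at a time gives $q\circ\chi=0$. The image of $\chi$ has interior points, so $q=0$.
\end{proof}

\begin{proof}[Proof of Theorem C] (1) Let $\Delta=2\sqrt{\log(2k)/d}$ and $N=\lceil d^{(n-1)/8}\rceil$. From $d\geq(4k)^4$ we get $\Delta^{-1}\geq4kd^{1/8}$. Lifting a maximal $\Delta$-separated subset of the unit ball of $\RR^{n-1}$ to $S$ gives at least $\Delta^{-(n-1)}\geq k+kN$ points. Any two of them satisfy
\[\langle\varphi(x),\varphi(y)\rangle^d\leq e^{-d\|x-y\|^2/4}\leq\frac1{2k}.\]
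Let $\mu$ be uniform on $k$ of these points, and form $k$ disjoint groups of $N$ from the others. Let $\mathcal K$ consist of the tensors $T_\nu$, where $\nu$ is uniform on a set with one point from each group. These tensors and $T_\mu$ have norm at most $\varrho=\sqrt{2/k}$. The supremum defining $w(\mathcal K)$ splits over the groups, so Sudakov's inequality gives $w(\mathcal K)\gtrsim\sqrt{\log N}$.

By Theorem~\ref{Thm:gauss}(2) and Gaussian concentration, the following both hold with probability at least $1-2e^{-2}>\frac12$:
\[
\min_{\|y\|=1}\max_{T\in\mathcal K}\langle y,\Gamma T\rangle\geq w(\mathcal K)-\varrho(\sqrt m+2),\qquad\|\Gamma T_\mu\|\leq\varrho(\sqrt m+2).
\]
If $w(\mathcal K)\geq2\varrho(\sqrt m+2)$, they imply that $\Gamma T_\mu$ lies in the convex hull of $\Gamma\mathcal K$. Then $\Phi\mu=\Phi\nu$ for a probability measure $\nu$ whose support misses that of $\mu$. Hence $w(\mathcal K)<2\varrho(\sqrt{m^*}+2)$, which gives $m^*\gtrsim k\log N\gtrsim kn\log d$.

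\smallskip
(2) Put $p=n-1$ and $\gamma(u)=(u,\sqrt{1-\|u\|^2})$ for $u\in\RR^p$ near $0$. Let $\mathcal Jf$ be the Taylor polynomial of order $2r+1$ of $f\circ\gamma$ at $0$. Since $d\geq2r+1$, the map $\mathcal J$ sends the polynomials of degree at most $d$ onto a space of dimension $\binom{n+2r}{2r+1}$. If $m$ is smaller than this number, then $\mathcal J1,\mathcal Jf_1,\dots,\mathcal Jf_m$ are almost surely linearly independent. Fix such a sample, and suppose that $\Phi$ is $k$-identifying.

Take $Y$ from Lemma~\ref{Lem:nodes}, and for small $\epsilon>0$ let $\mu_\epsilon$ be uniform on $\gamma(\epsilon Y)$. The point $\Phi\mu_\epsilon$ lies on the boundary of the convex set $\Phi(\mathcal P(S))$. Otherwise it would also be represented by a mixture that gives positive weight to the uniform measure on $S$. A supporting hyperplane yields a function $h_\epsilon=a_0+\sum a_if_i$, with $\|a\|=1$, that is nonnegative on $S$ and vanishes on $\gamma(\epsilon Y)$.

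By linear independence, the coefficient norm of $\mathcal Jh_\epsilon$ is at least a constant $c>0$ that does not depend on $\epsilon$. So $q_\epsilon(u):=(\mathcal Jh_\epsilon)(\epsilon u)$ has coefficient norm at least $c\epsilon^{2r+1}$. For each fixed $u$,
\[h_\epsilon(\gamma(\epsilon u))=q_\epsilon(u)+O(\epsilon^{2r+2}).\]
Any limit point of $q_\epsilon/\|q_\epsilon\|$ as $\epsilon\to0$ is therefore a nonzero, nonnegative polynomial of degree at most $2r+1$ that vanishes on $Y$. This contradicts Lemma~\ref{Lem:nodes}.

\smallskip
It remains to deduce the exact orders. Theorems A and B give $m^*\lesssim M(n,k,d)$ for even $d\geq k$.

Let $k\geq n^{2n}$ and $d\geq(4k)^4$, and take the largest $r$ with $\binom{p+r}{p}\leq k$. Then $r<k$. Also $r\geq n^2$, because $\binom{p+n^2}{p}\leq(n^2+1)^p\leq n^{2n}$. By (2),
\[
\frac{m^*}k\geq\frac{\binom{p+2r+1}{p}}{\binom{p+r+1}{p}}=2^p\prod_{i=1}^p\Big(1-\frac{i+1}{2(r+1+i)}\Big)\geq2^p\Big(1-\frac{p(p+3)}{4r}\Big)\geq2^{n-2}.
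\]
Together with (1), this matches the first entry of $M(n,k,d)$.

Finally let $k=\binom{n-1+r}r$ with $r\geq2$, and let $2k\leq d\leq e^n$. Then $n^2/2\leq k\leq n^r$ and $d\geq2r+1$. Part (2) gives $m^*\geq n^{2r+1}/(2r+1)!\geq k^2n/(2r+1)!$. The second entry of $M(n,k,d)$ is at most $k^2n+2kn^3\leq5k^2n$.
\end{proof}

\end{document}
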